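# The Exact Screening Threshold for the Composite Conditional Quantile Coefficient under Independent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Li rank the predictors of a survival time by a censored composite conditional quantile coefficient (cCCQC). We ask how small the complete-data value of this coefficient can be if a predictor is still to be separated from $p$ noise variables with $n$ censored observations. We assume a continuous response and continuous predictors, censoring independent of both, and $\log^7 n\ll\log p\ll n$. For every censoring law we identify the minimax threshold up to a factor $1+o(1)$, and we attain it by one rank procedure that does not use that law. In the Koziol–Green model the threshold has order $\log p/n$ if and only if the censoring rate is at most $2/3$. Below this rate its constant is given by a Bessel zero, and above it the exponent changes. In the same model we determine the rate of cCCQC screening itself, which is polynomially suboptimal at every positive censoring rate.

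**Keywords:** high-dimensional survival data; composite conditional quantile coefficient; minimax lower bound; sure screening property; Koziol–Green model

**2020 Mathematics Subject Classification:** 62H20; 62N01; 62C20

## 1 Introduction

Censoring removes information unevenly: an early effect on survival is seen in almost every subject, and a late effect in only a few. A screening method that pools all quantile levels must deal with both. Since the work of Fan and Lv [1], many marginal screening methods have been developed for survival data, including quantile-adaptive screening [2] and censored rank screening [3]. Wu and Yin [4] screen at one quantile level and handle censoring by the redistribution of mass of Efron [5]. Liu and Li [6] integrate that coefficient over the levels, obtaining the cCCQC and the procedure cCCQC-SIS. Their guarantee rests on a deviation bound, as does the recent one of Chen et al. [7] for Chatterjee's correlation. Such bounds separate a predictor from $p$ noise variables once its coefficient is of larger order than $(\log p/n)^{1/2}$. In [6], moreover, the signal condition is imposed on the coefficient after censoring. It does not show how much dependence is lost to censoring and how much is lost to the method.

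Without censoring, the cCCQC is the coefficient of Blum, Kiefer and Rosenblatt [8]. Its Bahadur efficiency is treated by Nikitin [9], and Drton et al. [10] obtained rate-optimal high-dimensional independence tests from it. These works already point to the complete-data threshold $2\log p/(\pi^4n)$, for which we claim no novelty. With censoring, the closest results known to us are those of Gill [11] and Chen and Lo [12] on the Kaplan–Meier estimator over the whole line. They concern one estimator of one distribution function and give no lower bound for screening.

In this paper we measure a predictor by the complete-data value of its coefficient and obtain three results. First, under independent censoring and in ultrahigh dimension, we find the minimax screening threshold, with its exact constant, for every censoring law. No smoothness, truncation or follow-up condition is needed. Second, we evaluate the threshold. In the Koziol–Green model [13] it has a phase transition at censoring rate $2/3$, whereas the usual integrability condition for the whole-line Kaplan–Meier estimator already fails at rate $1/2$. Third, we find the exact rate of cCCQC-SIS in that model. At 50% censoring it needs a signal of order $(\log p/n)^{3/5}$, while about $0.031\log p/n$ is necessary and sufficient.

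Several ingredients are borrowed. The threshold is a modulus of continuity in the spirit of Donoho and Liu [14]. The procedure combines the multinomial likelihood ratio of Hoeffding [15] with a maximum over partitions, as in [16–17]. Our formula for censored information is an entropy analogue of one of Efron and Johnstone [18]. The main new step, Lemma 7, shows that small contingency tables lose nothing in the worst case, however irregular the dependence and the censoring are.

Section 2 states the results, and Section 3 evaluates them in examples. All proofs are in the Appendices.

## 2 Method

### 2.1 The Coefficient before and after Censoring

Let $Y$ be the survival time, $C$ the censoring time and $\mathbf z=(Z_1,\dots,Z_p)^\top$ the predictors. We observe $n$ independent copies of $(X,\Delta,\mathbf z)$, where $X=\min(Y,C)$ and $\Delta=1\{Y<C\}$. The model may change with $n$. Write $\eta_n=\log p/n$.

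**Assumption 1** $Y$ and each $Z_k$ have continuous distribution functions, and $C$ is independent of $(Y,\mathbf z)$.

**Assumption 2** $\log p/\log^7n\to\infty$ and $\log p/n\to0$.

The predictors may depend on each other arbitrarily, and $C$ may have atoms or bounded support. Let $S$ be the survival function of $Y$ and $F_k$ the distribution function of $Z_k$. Put
$$W=S(Y),\qquad \Gamma=S(C),\qquad V_k=F_k(Z_k),\qquad T=S(X)=W\vee\Gamma .$$
Then $W$ and $V_k$ are uniform on $(0,1)$, and $\Delta=1\{W>\Gamma\}$ almost surely. Small values of $W$ are long survival times. We call $K(x)=\mathsf P(\Gamma\le x)$ the *censoring profile*. Every distribution function on $[0,1]$ can occur as $K$. The Koziol–Green model $\mathsf P(C>t)=S(t)^\beta$ has $K(x)=x^\beta$ and censoring rate $\beta/(1+\beta)$.

For a copula $P$, that is, a law of $(W,V)$ with uniform margins, define
$$D_P(x,v)=P(W\le x,V\le v)-xv,\qquad R(P)=\int_0^1\!\!\int_0^1D_P(x,v)^2\,dx\,dv. \tag{1}$$
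Let $P_k$ be the law of $(W,V_k)$, and let $R_k=R(P_k)$.

At quantile level $\tau=1-x$, the redistributed quantile score of [4,6] equals $b(x)-x$, where
$$b(x)=\Delta\,1\{T\le x\}+(1-\Delta)\min(1,x/T). \tag{2}$$
The cCCQC of $Z_k$ is therefore $R_k^*=R^*(P_k)$, where
$$D_P^*(x,v)=\mathsf E[\{b(x)-x\}1\{V<v\}],\qquad R^*(P)=\int_0^1\!\!\int_0^1D^*_P(x,v)^2\,dx\,dv. \tag{3}$$
Without censoring $R_k^*=R_k$. We take $R_k$ as the signal because it is the part of the definition that does not depend on the study design.

Let $\widehat b_i$ be (2) for subject $i$, with $T_i$ replaced by the Kaplan–Meier value $\widehat S(X_i)$. The procedure cCCQC-SIS ranks the predictors by
$$\widehat R_k^*=\frac1n\sum_{j=1}^n\int_0^1\Big[\frac1n\sum_{i=1}^n\{\widehat b_i(x)-x\}1\{Z_{ik}<Z_{jk}\}\Big]^2dx. \tag{4}$$
This is the estimator of [6], with a sample quantile set to $+\infty$ when the Kaplan–Meier curve does not reach its level.

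### 2.2 A Screening Procedure and Its Optimality

Let $I(\cdot\,;\cdot)$ denote mutual information. Define
$$I_K(P)=I(V;T,\Delta),\qquad \omega_K(\eta)=\sup\{R(P):I_K(P)\le\eta\}, \tag{5}$$
where the supremum is over all copulas.

**Theorem 1** (Lower Bound) Let Assumption 2 hold, fix $\varepsilon\in(0,1)$, and let $K=K_n$ be any censoring profiles. For all large $n$ there are models $\mathsf P_1,\dots,\mathsf P_p$, satisfying Assumption 1 with profile $K$, that have the following properties. Under $\mathsf P_k$,
$$R_k\ge(1-\varepsilon)\,\omega_K(\eta_n),$$
and the other predictors are independent of each other and of $(Y,Z_k)$. Moreover,
$$\sup_{\widehat{\mathcal A}}\ \frac1p\sum_{k=1}^p\mathsf P_k(k\in\widehat{\mathcal A})\to0,$$
where the supremum is over all rules, possibly randomized, that retain at most $n$ predictors.

The rules in Theorem 1 need not be marginal, and they may know everything about the model except $k$.

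To attain the bound, let $M=\lceil\log^3n\rceil$. Cut the time axis and the $Z_k$ axis into at most $M$ intervals each. Form the contingency table whose rows record $\Delta_i$ and the interval of $X_i$, and whose columns record the interval of $Z_{ik}$. With $\widehat\pi_{ab}$ denoting its cell proportions, define
$$\widehat I_k=\max_{\text{partitions}}\ \sum_{a,b}\widehat\pi_{ab}\log\frac{\widehat\pi_{ab}}{\widehat\pi_{a\cdot}\widehat\pi_{\cdot b}}. \tag{6}$$
This statistic uses only ranks and censoring indicators. Let $\mathcal N=\{k:Z_k\text{ is independent of }Y\}$.

**Theorem 2** (Sure Screening and Rank Consistency) Let Assumptions 1–2 hold and fix $\varepsilon\in(0,1)$. Let $\mathcal S$ be a set of at most $n$ indices such that
$$\min_{k\in\mathcal S}R_k\ge(1+\varepsilon)\,\omega_K(\eta_n).$$
Then, for all $n$ beyond a bound depending only on $\varepsilon$ and the sequence $p=p_n$,
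$$\mathsf P\Big(\min_{k\in\mathcal S}\widehat I_k>\max_{k\in\mathcal N}\widehat I_k\Big)\ge1-\frac2n .$$
On this event, if at most $d$ predictors lie outside $\mathcal N$, the $d$ highest-ranked predictors include $\mathcal S$.

Thus $\omega_K(\eta_n)$ is the exact first-order threshold, and nothing is paid for not knowing $K$. The statistic (6) is a theoretical benchmark: exhaustive search takes $n^{O(M)}=p^{o(1)}$ operations per predictor. Proposition 5 gives a cheap version.

### 2.3 The Effect of Censoring

Define
$$\psi_K(\eta)=\sup_{0<x\le1}\min\Big\{x^3,\frac{\eta x^2}{K(x)}\Big\},\qquad Hg(x)=x\int_x^1\frac{g(y)}y\,dy,$$
with the convention $1/0=\infty$.

**Theorem 3** (Size of the Threshold)

(i) For all $K$ and $\eta>0$,
$$\tfrac1{144}\,\psi_K(\eta)\le\omega_K(\eta)\le\tfrac{10}{27}\,\psi_K(\eta).$$
For fixed $K$, $\omega_K(\eta)=O(\eta)$ as $\eta\downarrow0$ if and only if $\inf_xK(x)/x^2>0$.

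(ii) If $K$ is fixed and $K(x)/x^2\to\infty$ as $x\downarrow0$, then
$$\lim_{\eta\downarrow0}\frac{\omega_K(\eta)}\eta=\frac{2\lambda_K}{\pi^2},\qquad \lambda_K=\sup\Big\{\int_0^1(Hg)^2:\int_0^1Kg^2\le1\Big\}.$$

(iii) Let $K(x)=x^\beta$. As $\eta\downarrow0$,
$$\omega_K(\eta)\sim\begin{cases}\dfrac{8\,\eta}{\pi^2(2-\beta)^2j_\nu^2},&0\le\beta<2,\\[3mm] c_\beta\,\eta^{3/(1+\beta)},&\beta\ge2.\end{cases}$$
Here $j_\nu$ is the first positive zero of the Bessel function $J_\nu$ of order $\nu=(1+\beta)/(2-\beta)$, and $c_\beta$ is a constant in $[1/144,10/27]$.

As $\beta$ increases from $0$ towards $2$, the constant in (iii) increases from $2/\pi^4$ towards $8/(9\pi^2)$. Any Koziol–Green censoring rate below $2/3$ therefore costs, asymptotically, at most a factor $4\pi^2/9\approx4.39$ in sample size. Any higher rate changes the exponent. We have no closed form for $c_\beta$.

The next theorem places cCCQC-SIS on the same scale.

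**Theorem 4** (Rate of cCCQC-SIS) Let Assumptions 1–2 hold with $K(x)=x^\beta$ for a fixed $\beta\ge0$.

(i) There is a constant $C_\beta$ such that, with probability tending to one uniformly over the models, (4) ranks every predictor with $R_k\ge C_\beta\eta_n^{3/(3+2\beta)}$ above every predictor in $\mathcal N$.

(ii) There are models in which $Z_2,\dots,Z_p$ are independent of each other and of $(Y,Z_1)$,
$$R_1=\tfrac1{144}(\eta_n/6)^{3/(3+2\beta)},$$
and, with probability tending to one, (4) ranks at least $\sqrt p/8$ predictors above $Z_1$.

Both parts also hold for the two implementations in [6], which use the grid $\tau_s=s/(n+1)$ or truncation at $\delta^*=1/n$.

For every $\beta>0$ the exponent $3/(3+2\beta)$ is smaller than the optimal exponent $\min\{1,3/(1+\beta)\}$. This does not contradict [6], whose signal conditions concern $R_k^*$. The optimal rate can usually be recovered by a maximally selected statistic of the kind studied in [19].

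**Proposition 5** Use (6) with $M=2$, which takes $O(n^2)$ operations per predictor. Then Theorem 2 holds with its signal condition replaced by
$$\min_{k\in\mathcal S}R_k>\int_0^1\min\{x^2,\ \eta_nx/K(x)\}\,dx .$$
For $K(x)=x^\beta$ with fixed $\beta\ne2$, the right side has the optimal order $\omega_K(\eta_n)$.

## 3 Examples

The values in this section are computed from the theorems. They are asymptotic and are not simulation results.

**Example 1** Let $Y$ and $C$ be exponential with rates $1$ and $\beta$, so that $K(x)=x^\beta$. Table 1 compares the optimal threshold with the signal that cCCQC-SIS needs.

**Table 1 Thresholds for Example 1, with $\eta=\log p/n$**

| Censoring rate | $\beta$ | Optimal threshold | Order for cCCQC-SIS |
|---|---|---|---|
| 0 | 0 | $0.0205\,\eta$ | $\eta$ |
| 1/3 | 1/2 | $0.0245\,\eta$ | $\eta^{3/4}$ |
| 1/2 | 1 | $0.0307\,\eta$ | $\eta^{3/5}$ |
| 3/5 | 3/2 | $0.0421\,\eta$ | $\eta^{1/2}$ |
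| 2/3 | 2 | $c_2\,\eta$ | $\eta^{3/7}$ |
| 3/4 | 3 | $c_3\,\eta^{3/4}$ | $\eta^{1/3}$ |
| 4/5 | 4 | $c_4\,\eta^{3/5}$ | $\eta^{3/11}$ |

**Example 2** For $a,\theta\in(0,1]$, let $P_{a,\theta}$ be the copula with density
$$1+\theta\,1\{w\le a\}\operatorname{sgn}(a/2-w)\operatorname{sgn}(1/2-v). \tag{7}$$
The predictor matters only among the fraction $a$ of longest survivors. Here $D(x,v)=\theta\min(x,a-x)_+\min(v,1-v)$, so $R=\theta^2a^3/144$. When $K(x)=x^\beta$ and $\theta=1$, the information is proportional to $a^{1+\beta}$ by Lemma 6(c), but the cCCQC is proportional to $a^{3+2\beta}$ by (C.2). Redistribution follows the marginal law of $Y$, so it treats each censored subject as if the predictor had no later effect. This multiplies $D$ by a factor of order $K(a)$, and the factor is then squared.

**Example 3** Outside the Koziol–Green model the censoring rate does not determine the threshold. If follow-up ends while a fraction $x_0$ of the population survives, then $K=0$ on $[0,x_0)$, and $\omega_K(\eta)\ge x_0^3/144$ for every $\eta>0$. If $Y$ and $C$ are Weibull and $C$ has the larger shape parameter, then $K$ vanishes at zero faster than any power. Taking $x=\eta^s$ in $\psi_K$, with $s>0$ arbitrarily small, shows that the threshold decays more slowly than any power of $\eta$, however low the censoring rate is.

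## Appendix A: Proofs of Theorems 1 and 2

Write $\mathrm{KL}$ for relative entropy. For a copula $P$, let $r_x$ be the law of $V$ given $W\le x$, and put
$$e_x(v)=r_x([0,v])-v,\qquad i_P(\gamma)=I(V;W\vee\gamma).$$
Then $D_P(x,v)=xe_x(v)$. The function $i_P$ is nonincreasing and vanishes for $\gamma\ge1$.

**Lemma 6**

(a) $I_K(P)=\mathsf E\,i_P(\Gamma)$.

(b) $\omega_K(\lambda\eta)\ge\lambda^2\omega_K(\eta)$ for $0<\lambda\le1$.

(c) For $0<q\le1$, let $P^{[q]}$ be the mixture that gives weight $q$ to the law of $(qW,V)$ and weight $1-q$ to the uniform law on $(q,1)\times(0,1)$. Then $R(P^{[q]})=q^3R(P)$ and $i_{P^{[q]}}(\gamma)=q\,i_P(\gamma/q)$. If $K(x)=x^\beta$, then $I_K(P^{[q]})=q^{1+\beta}I_K(P)$.

(d) $\omega_K(\eta)\ge\psi_K(\eta)/144$, and $\psi_K(\eta)\ge\min(1,\eta)$.

**Proof** (a) If $\Delta=0$, then $\Gamma=T$. Given $\Delta=1$, $T=t$ and $V$, the law of $\Gamma$ is its marginal law conditioned on $\Gamma<t$. So $\Gamma$ and $V$ are conditionally independent given $(T,\Delta)$. Since $\Gamma$ is independent of $(W,V)$, we obtain $I_K(P)=I(V;T,\Delta,\Gamma)=I(V;W\vee\Gamma\mid\Gamma)$.

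(b) Mix $P$, with weight $\lambda$, with the independence copula. This multiplies $D_P$ by $\lambda$ and preserves the laws of $V$ and of $(T,\Delta)$. By convexity of relative entropy, the information of the mixture is at most $\lambda I_K(P)$.

(c) The new function $D$ is $qD_P(x/q,v)$ for $x\le q$ and zero otherwise. For $\gamma<q$, the variable $W\vee\gamma$ reveals the mixture component, which is independent of $V$. For $\gamma\ge q$, it is itself independent of $V$. This gives the formula for $i$, and the last claim follows from (a).

(d) For the copula (7), $i(\gamma)=0$ when $\gamma\ge a$. Also $i(\gamma)\le I(V;W)\le\theta^2a$, because relative entropy is at most the chi-square divergence. Hence $I_K(P_{a,\theta})\le\theta^2aK(a)$. Take $\theta^2=\min\{1,\eta/(aK(a))\}$ and optimize over $a$. For the second claim take $x=1$ in $\psi_K$. □

Let $I_K^M(P)$ be the supremum of the mutual information between $(\text{interval of }T,\Delta)$ and the interval of $V$, over partitions of each axis into at most $M$ intervals. Clearly $I_K^M(P)\le I_K(P)$.

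**Lemma 7** Let $M=\lceil\log^3n\rceil$ and $m=\lceil\log^{3/2}n\rceil$. There are a universal $n_0$ and a universal positive sequence $\varepsilon_n\to0$ such that the following holds for $n\ge n_0$, $\eta\ge1/n$ and all $K$ and $P$. If $I_K^M(P)\le\eta$, then some copula $P^\circ$ with density at most $m$ satisfies
$$I_K(P^\circ)\le\eta,\qquad R(P)\le R(P^\circ)+\varepsilon_n\omega_K(\eta).$$

**Proof** Write $\psi=\psi_K(\eta)$.

*Step 1: rounding the censoring time.* Let $1=x_0>x_1>\dots>x_N>0$ with $2N+1\le M$. Let $\bar V$ record the interval of $V$ in a partition into at most $M$ intervals. Let $h_j$ be $x_{j-1}$ times the mutual information of $\bar V$ and $1\{W\le x_j\}$ under the conditional law given $W\le x_{j-1}$. We claim that
$$\sum_{j=1}^NK(x_j)h_j\le\eta. \tag{A.1}$$

Put $\bar W=j$ when $x_j<W\le x_{j-1}$, and $\bar W=N+1$ when $W\le x_N$. Put $G=\max\{j:\Gamma\le x_j\}$. Let $O=(\bar W,1)$ if $\bar W\le G$, and $O=(G,0)$ otherwise. As in Lemma 6(a), $I(\bar V;O)=I(\bar V;O\mid G)$. Given $G$, the variable $O$ is equivalent to the indicators $1\{W\le x_j\}$, $j\le G$. The chain rule gives
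$$I(\bar V;O)=\mathsf E\sum_{j\le G}h_j=\sum_jK(x_j)h_j .$$

We now simulate $O$ from the observed data. If $T\le x_N$, then $O=(N,0)$. If $x_j<T\le x_{j-1}$, then $O=(j,1)$ when $\Delta=1$ and $\Gamma\le x_j$, and $O=(j-1,0)$ otherwise. Given $T$, $V$ and $\Delta=1$, the event $\Gamma\le x_j$ has probability $K(x_j)/K(T-)$. With $0/0=1$, this ratio is nonincreasing in $T$ on $(x_j,x_{j-1}]$.

Replace that event by $\{\xi\le K(x_j)/K(T-)\}$, where $\xi$ is an independent uniform variable. The law of $(\bar V,O)$ is unchanged. For fixed $\xi$, the new $O$ is a function of $\Delta$ and of the interval of $T$ in a partition into at most $2N+1$ intervals. Since $\xi$ is independent of $\bar V$,
$$I(\bar V;O)\le I(\bar V;O\mid\xi)\le I_K^M(P).$$
This proves (A.1).

*Step 2: small information forces regularity.* Let $0<x<y\le1$, let $B$ be a union of at most $m$ intervals, and put $\delta=r_x(B)-r_y(B)$. Apply (A.1) to the grid $\{1,y,x\}$ and to the partition generated by $B$, which has at most $2m+1\le M$ intervals. Keep only the last term of the sum. The probability of $B$ given $x<W\le y$ differs from $r_y(B)$ by $-x\delta/(y-x)$. Pinsker's inequality therefore gives
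$$\eta\ge2K(x)\delta^2\Big(x+\frac{x^2}{y-x}\Big)=\frac{2xK(x)\delta^2}{1-x/y}.$$
Also $|\delta|\le1-x/y$, since $r_y$ is a mixture in which $r_x$ has weight $x/y$. Together these bounds yield
$$x^3\{r_x(B)-r_y(B)\}^2\le(1-x/y)\,\psi. \tag{A.2}$$

*Step 3: construction.* Take $q=1-1/m$, $x_j=q^j$ and $N=\lceil m\log n\rceil$. For large $n$ we have $2N+1\le M$, $x_N\le1/n$ and $\log(1/x_N)\le4\log n$. Let $\bar V$ use $m$ intervals of equal length. Let $P'$ spread the $P$-mass of each cell of $(\bar W,\bar V)$ uniformly over that cell, and put $P^\circ=(P')^{[q]}$. Both copulas have density at most $m$.

By the chain rule, $i_{P'}(x_g)=\sum_{j\le g}h_j$ and $i_{P'}(0)=\sum_{j\le N}h_j$. If $G<N$, then $\Gamma/q>x_G$. So in all cases Lemma 6(c) gives $i_{P^\circ}(\Gamma)\le\sum_{j\le G}h_j$. By Lemma 6(a) and (A.1), $I_K(P^\circ)\le\eta$.

*Step 4: approximation.* Write $D=D_P$. Let $L_1$ and $L_2$ denote linear interpolation on the two grids, in $x$ and in $v$. Then $D_{P'}=L_2L_1D$, and
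$$D-D_{P'}=(D-L_2D)+L_2(D-L_1D).$$
For $x=\lambda x_j+(1-\lambda)x_{j-1}$ with $\lambda\in[0,1]$,
$$D-L_1D=\lambda x_j(e_x-e_{x_j})+(1-\lambda)x_{j-1}(e_x-e_{x_{j-1}}).$$
By (A.2) and $x_j\ge x/2$, its square is at most $8\psi/(mx)$ for every $v$. The operator $L_2$ preserves this bound.

The oscillation $o_l$ of the continuous function $e_x$ on the $l$th interval equals $|r_x(B_l)-r_1(B_l)|$ for some subinterval $B_l$. Group the $B_l$ by the sign of this difference and apply (A.2) with $y=1$ to each group. This gives $\sum_lo_l\le2(\psi/x^3)^{1/2}$, and hence
$$\int_0^1(D-L_2D)^2dv\le\frac{x^2}m\sum_lo_l^2\le\frac{4\psi}{mx}.$$
For $x\le x_N$ we use $|D-D_{P'}|\le x$. Integrating over $x$, and using $\psi\ge1/n$, we obtain
$$\|D-D_{P'}\|_2^2\le n^{-3}+96\psi\log n/m\le100\psi\log n/m .$$
By Lemma 6(c) and (d),
$$R(P)^{1/2}\le q^{-3/2}R(P^\circ)^{1/2}+120(\log n)^{-1/4}\omega_K(\eta)^{1/2}.$$
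Since $R(P^\circ)\le\omega_K(\eta)$ and $q\to1$, squaring completes the proof. □

We shall use two inequalities for $\phi(\ell)=\ell e^\ell-e^\ell+1$:
$$\ell^2e^\ell\le(2+\ell)\phi(\ell)\quad(\ell\ge0),\qquad \ell^2e^{\ell/2}\le4\phi(\ell)\quad(\ell<0). \tag{A.3}$$
The first reduces to $(\ell-2)e^\ell+\ell+2\ge0$, whose left side vanishes at zero and has derivative $\phi\ge0$. The second follows from $\phi(\ell)\ge(1-e^{\ell/2})^2$ and $\sinh u\ge u$ for $u\ge0$.

**Lemma 8** Let Assumption 1 hold, let $2\le M\le\lceil\log^3n\rceil$, and put $s_n=3\log^7n/n$. For $n$ beyond a universal bound:

(a) if $k\in\mathcal N$ and $t\ge0$, then $\mathsf P(\widehat I_k\ge t+s_n)\le n^{-1}e^{-nt}$;

(b) for every $k$, $\mathsf P\{\widehat I_k<(1-1/\log n)I_K^M(P_k)-s_n\}\le2n^{-3}$.

**Proof** We use two facts from the method of types [20, Chapter 11]. First, a multinomial coefficient of total $n$, with at most $J$ parts whose proportions have entropy $h$, lies between $(n+1)^{-J}e^{nh}$ and $e^{nh}$. Second, an empirical law on $J$ cells satisfies $\mathsf P\{\mathrm{KL}(\widehat\pi\|\pi)\ge t\}\le(n+1)^Je^{-nt}$.

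(a) Here $Z_k$ is independent of $(X,\Delta)$. Condition on all $(X_i,\Delta_i)$ and on the order statistics of $Z_k$. The ranks of $Z_k$ form a uniform permutation. There are at most $(n+1)^{2M}$ distinct pairs of partitions of the sample, and each pair fixes the margins of the table. The probability of a given table is the product of the multinomial coefficients of its rows, divided by that of its column totals. If the table has mutual information $u$, this is at most $(n+1)^Me^{-nu}$. There are at most $(n+1)^{2M^2}$ tables. Hence $\mathsf P(\widehat I_k\ge u)\le(n+1)^{2M^2+3M}e^{-nu}$, which gives (a).

(b) Fix partitions whose population information $I$ is at least $I_K^M(P_k)-1/n$. By monotonicity of $S$ and $F_k$, they are among the partitions allowed in (6). Let $\pi$ be the cell probabilities, $\pi'$ the product of their margins, and $\ell=\log(\pi/\pi')$. The empirical information equals $\mathrm{KL}(\widehat\pi\|\pi')$ minus the relative entropies of the two empirical margins with respect to the true ones. Each of these two terms is at most $\mathrm{KL}(\widehat\pi\|\pi)$. Thus
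$$\widehat I_k\ge\sum_c\widehat\pi_c\ell_c-\mathrm{KL}(\widehat\pi\|\pi).$$
The last term is at most $(2M^2+3)\log(n+1)/n$ with probability at least $1-n^{-3}$.

Since $\pi_c'\ge\pi_c^2$, we have $\ell_c\le\log(1/\pi_c)$. Also $\sum_c\pi'_c\phi(\ell_c)=I$. Treat separately the cells with $\pi_c<1/n$ and $\ell_c\ge0$, and apply (A.3) to the others. This gives
$$\sigma^2:=\sum_{c:\pi_c>0}\pi_c\ell_c^2\max(1,e^{-\ell_c/2})\le(4+\log n)I+2M^2\log^2n/n .$$
For $\lambda=\log^{-2}n\le1/2$, Taylor's formula gives $\mathsf Ee^{-\lambda\ell}\le\exp(-\lambda I+\lambda^2\sigma^2/2)$. By Markov's inequality, with probability at least $1-n^{-3}$,
$$\sum_c\widehat\pi_c\ell_c\ge I-\frac{\lambda\sigma^2}2-\frac{3\log n}{\lambda n}\ge\Big(1-\frac1{\log n}\Big)I-\frac{M^2+3\log^3n}n .$$
For large $n$ the additive errors sum to at most $s_n$. □

**Proof of Theorem 1** Put $\eta=(1-\varepsilon/4)\eta_n$. Choose $P$ with $I_K(P)\le\eta$ and $R(P)\ge(1-\varepsilon_n)\omega_K(\eta)$. Lemmas 7 and 6(b) give a copula $P^\circ$ with density at most $m$ and $I_K(P^\circ)\le\eta$, such that for large $n$
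$$R(P^\circ)\ge(1-2\varepsilon_n)(1-\varepsilon/4)^2\omega_K(\eta_n)\ge(1-\varepsilon)\omega_K(\eta_n).$$
Let $Y=1-W$ and $C=1-\Gamma$. Under $\mathsf P_k$ let $(W,Z_k)$ have law $P^\circ$, and let the other predictors be independent uniform variables. Under $\mathsf P_0$ let all predictors be independent uniform variables, independent of $(Y,C)$.

The log likelihood ratio $\Lambda_k$ of $\mathsf P_k$ to $\mathsf P_0$ is a sum of $n$ independent copies of a variable $\ell$. Here $e^\ell\le m$ is the conditional density of $Z_k$ given $(T,\Delta)$. We have $\mathsf E_k\ell\le\eta$, and (A.3) gives $\mathsf E_k\ell^2\le(4+\log m)\eta$. By Chebyshev's inequality,
$$\mathsf P_k\{\Lambda_k>(1-\varepsilon/8)\log p\}\le\alpha_n:=\frac{64(4+\log m)}{\varepsilon^2\log p}\to0 .$$
Hence $\mathsf P_k(k\in\widehat{\mathcal A})\le\alpha_n+p^{1-\varepsilon/8}\mathsf P_0(k\in\widehat{\mathcal A})$. Since $|\widehat{\mathcal A}|\le n$, the average over $k$ is at most $\alpha_n+np^{-\varepsilon/8}$, which tends to zero. □

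**Proof of Theorem 2** Put $\eta=(1+\varepsilon/4)\eta_n$. If $I_K^M(P_k)\le\eta$, then Lemmas 7 and 6(b) give, for large $n$,
$$R_k\le(1+\varepsilon_n)(1+\varepsilon/4)^2\omega_K(\eta_n)<(1+\varepsilon)\omega_K(\eta_n).$$
So $I_K^M(P_k)>\eta$ for every $k\in\mathcal S$. Assumption 2 gives $s_n=o(\eta_n)$. By Lemma 8(b), $\min_{\mathcal S}\widehat I_k>\eta_n+s_n$ except with probability $2n^{-2}$. By Lemma 8(a), $\max_{\mathcal N}\widehat I_k<\eta_n+s_n$ except with probability $n^{-1}$. □

## Appendix B: Proofs of Theorem 3 and Proposition 5

Call a copula *regular* if it has a density bounded away from zero and infinity. The supremum in (5) may be restricted to regular copulas. Indeed, redraw $V$ uniformly within its cell of a fine equal partition, and then mix in a small multiple of the independence copula. Neither operation increases $I_K$, the result is regular, and $D_P$ changes arbitrarily little.

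For a regular $P$, let $f_x$ be the law of $V$ given $W=x$, and put $\kappa(x)=\mathrm{KL}(f_x\|r_x)$. Identify laws with their densities. Then $x\,\partial_xr_x=f_x-r_x$, and
$$i_P(\gamma)=\int_\gamma^1\!\!\int_0^1f_x\log f_x\,dv\,dx+\gamma\int_0^1r_\gamma\log r_\gamma\,dv .$$
Differentiation gives $i_P'=-\kappa$ almost everywhere. By Lemma 6(a),
$$I_K(P)=\int_0^1K\kappa,\qquad r_x-r_1=-\int_x^1(f_y-r_y)\frac{dy}y. \tag{B.1}$$
Let $g(y)$ be the $L^2(dv)$ norm of $v\mapsto(f_y-r_y)([0,v])$. The inequalities of Minkowski and Pinsker give
$$R(P)\le\|Hg\|_2^2,\qquad g^2\le\min(1,\kappa/2). \tag{B.2}$$
We also need Hardy's inequality, valid for any $g$:
$$\|Hg\|_2^2\le\frac49\int_0^1x^2g(x)^2dx. \tag{B.3}$$
For bounded $g\ge0$ vanishing near zero, put $A=Hg/x$ and apply the Cauchy–Schwarz inequality to $\int x^2A^2=\frac23\int x^2Ag$. The general case follows by monotone convergence.

**Proof of Theorem 3** (i) The lower bound is Lemma 6(d). Let $P$ be regular with $I_K(P)\le\eta$, and write $\psi=\psi_K(\eta)$. If $x^3>\psi$, then $x^2\le\psi K(x)/\eta$. Split the integral at $\psi^{1/3}$ and use (B.1)–(B.2) to get
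$$\int_0^1x^2g^2\le\frac\psi3+\frac\psi{2\eta}\int_0^1K\kappa\le\frac{5\psi}6 .$$
Now (B.3) gives $R(P)\le10\psi/27$. Finally, $\psi_K(\eta)/\eta$ increases to $\sup_xx^2/K(x)$ as $\eta\downarrow0$, which proves the last assertion.

(ii) By (B.3), $\lambda_K<\infty$. Fix $\delta\in(0,1)$, and let $P$ be regular with $I_K(P)\le\eta$. For $y\ge\delta$, (B.1) and Pinsker's inequality bound the total variation distance between $r_y$ and the uniform law by $t=\delta^{-1}\{\eta/K(\delta)\}^{1/2}$.

By duality, $g(y)=\int\varphi\,d(f_y-r_y)$ for some $\varphi$ with $\|\varphi'\|_2\le1$. This function has oscillation at most one. By Wirtinger's inequality, its variance under the uniform law is at most $\pi^{-2}$. Its variance under $r_y$ is therefore at most $\sigma^2=\pi^{-2}+t$. The variational inequality for relative entropy and Bernstein's bound on the moment generating function give
$$u\,g(y)\le\kappa(y)+\frac{\sigma^2u^2}{2(1-u/3)},\qquad0<u<3 .$$
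Optimizing in $u$ yields $g\le(2\sigma^2\kappa)^{1/2}+\kappa/3$ on $[\delta,1]$. On $(0,\delta)$ we use (B.2) and (B.3). Applying the positive operator $H$ to the three terms, we obtain
$$R(P)^{1/2}\le(2\sigma^2\lambda_K\eta)^{1/2}+\frac\eta{3K(\delta)}+\Big\{\eta\sup_{x<\delta}\frac{x^2}{K(x)}\Big\}^{1/2}.$$
Divide by $\eta^{1/2}$, let $\eta\downarrow0$, and then let $\delta\downarrow0$. This shows that $\limsup\omega_K(\eta)/\eta\le2\lambda_K/\pi^2$.

Conversely, let $g\ge0$ be bounded, nonzero and vanishing near zero. Such functions suffice in the definition of $\lambda_K$. Put $A=-Hg/x$, so that $\int_0^x(A+g)=xA(x)$ and $A(1)=0$. For small $\theta$,
$$1+\theta\{A(w)+g(w)\}\sqrt2\cos\pi v$$
is the density of a regular copula. It has $R=\theta^2\|Hg\|_2^2/\pi^2$. Also $\kappa=\frac12\theta^2g^2\{1+O(\theta)\}$ uniformly, so $I_K=\frac12\theta^2\{1+O(\theta)\}\int Kg^2$. Choosing $\theta$ according to $\eta$ and then optimizing over $g$ gives the matching lower bound.

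(iii) For $\beta<2$, part (ii) applies, and
$$\lambda_K=\sup_{A(1)=0}\frac{\int_0^1x^2A^2\,dx}{\int_0^1x^{2+\beta}(A')^2\,dx}
=\frac4{(2-\beta)^2}\sup_{B(1)=0}\frac{\int_0^1s^{2\nu+1}B^2\,ds}{\int_0^1s^{2\nu+1}(B')^2\,ds},$$
by the substitution $s=x^{(2-\beta)/2}$. The last quotient is that of Bessel's eigenvalue problem. Its maximum is $j_\nu^{-2}$, attained at $B(s)=s^{-\nu}J_\nu(j_\nu s)$.

For $\beta\ge2$ and $\eta\le1$, we have $\psi_K(\eta)=\eta^{3/(1+\beta)}$. Lemma 6(c) gives $\omega_K(q^{1+\beta}\eta)\ge q^3\omega_K(\eta)$. Thus $\omega_K(\eta)\eta^{-3/(1+\beta)}$ is nondecreasing as $\eta\downarrow0$. By (i), its limit lies in $[1/144,10/27]$. □

**Proof of Proposition 5** The event $\{T\le x\}$ has probability $xK(x)$, and given this event $V$ has law $r_x$. Pinsker's inequality gives $I_K^M(P)\ge2xK(x)e_x(v)^2$ for $M=2$. If $I_K^M(P)\le2\eta_n$, it follows that $D_P(x,v)^2\le\min\{x^2,\eta_nx/K(x)\}$. So the signal condition forces $I_K^M(P_k)>2\eta_n$, and Lemma 8 applies as in the proof of Theorem 2. For $K(x)=x^\beta$, the integral is at most $\eta_n/(2-\beta)$ if $\beta<2$. It is at most $\{1/3+1/(\beta-2)\}\eta_n^{3/(1+\beta)}$ if $\beta>2$. □

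## Appendix C: Proof of Theorem 4

*Step 1: the population coefficient.* By (2), the conditional mean of $b(x)1\{V<v\}$ given $\Gamma$ is $x\,r_{\Gamma\vee x}([0,v])$. Therefore $D_P^*(x,v)=xe_x^*(v)$, where
$$e_x^*=\mathsf E\,e_{\Gamma\vee x}=x^\beta e_x+\beta\int_x^1y^{\beta-1}e_y\,dy .$$
Thus $\partial_xe_x^*=x^\beta\partial_xe_x$ and $e_1^*=e_1=0$. Integration by parts gives
$$e_x=x^{-\beta}e_x^*-\beta\int_x^1y^{-\beta-1}e_y^*\,dy .$$
Use this formula and (B.3) for $x\ge a$, and use $|e_x|\le1$ for $x<a$. We obtain $R\le a^3/3+(1+2\beta/3)^2a^{-2\beta}R^*$. The choice $a=R^{1/3}$ yields
$$R^*(P)\ge\tfrac23(1+2\beta/3)^{-2}R(P)^{(3+2\beta)/3}. \tag{C.1}$$
For the copula (7), $e_x$ depends on $x$ through $x/a$, is nonnegative, and vanishes for $x\ge a$. The event $\Gamma\le a$ has probability $a^\beta$, and given this event $\Gamma/a$ has the law of $\Gamma$. Hence
$$R^*(P_{a,\theta})=\rho_\beta\,\theta^2a^{3+2\beta},\qquad \rho_\beta=R^*(P_{1,1})>0. \tag{C.2}$$

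*Step 2: the Kaplan–Meier weights.* Put $\alpha=1/(1+\beta)$. In this model $T^{1/\alpha}$ is uniform, and $\Delta$ is Bernoulli($\alpha$) and independent of $T$. Order the subjects so that $T_{(1)}<\dots<T_{(n)}$. The product-limit formula and Rényi's representation give
$$\log\widehat S_{(r)}=\sum_{j=r}^n\Delta_{(j)}\log(1-1/j),\qquad\log T_{(r)}=-\alpha\sum_{j=r}^nE_j/j\qquad(r\ge2),$$
where the $E_j$ are independent standard exponential variables. In each sum the terms are independent, with mean $-\alpha/j+O(j^{-2})$ and variance $O(j^{-2})$. Apply Doob's $L^2$ inequality on each block $2^l\le r<2^{l+1}$ and sum over the blocks. This gives a variable $A_n\ge1$ with $\mathsf EA_n^2=O(\log n)$ such that both sums are within $A_n/\sqrt r$ of $\alpha\log(r/n)$ for all $r\ge2$.

A censored subject of rank $r\ge2$ therefore has $|\widehat b(x)-b(x)|\le2A_n/\sqrt r$. An uncensored one has $\widehat b(x)\ne b(x)$ only if $|\log x-\alpha\log(r/n)|\le A_n/\sqrt r$. If two ranks $r'>r\ge A_n^2$ both satisfy this condition, then $\alpha\log(r'/r)\le2A_n/\sqrt r\le2$, and so $r'-r=O(A_n\sqrt n)$. At most $A_n^2+O(A_n\sqrt n)$ ranks can thus satisfy it. Consequently
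$$\zeta_n:=\sup_x\frac1n\sum_i|\widehat b_i(x)-b_i(x)|=O_P\{(\log n/n)^{1/2}\}.$$
The law of $\zeta_n$ depends only on $n$ and $\beta$.

*Step 3: the sample coefficient.* Let $\delta_k$ be the supremum over $(x,v)$ of the absolute deviation of $n^{-1}\sum_ib_i(x)1\{V_{ik}<v\}$ from its mean. This average is monotone in both arguments. Its mean $D^*_{P_k}(x,v)+xv$ is a distribution function with uniform margins. So both the mean and $D^*_{P_k}$ are 1-Lipschitz in each argument. Hoeffding's inequality on a grid of mesh $1/n$ gives
$$\mathsf P(\delta_k>t+2/n)\le2(n+1)^2e^{-2nt^2}.$$
Since $b_i(1)=1$, the empirical distribution and quantile functions of the $V_{ik}$ are within $\delta_k$ of the identity. The bracket in (4) is then within $\zeta_n+2\delta_k$ of $D^*_{P_k}(x,V_{jk})$. By the triangle inequality in $L^2$,
$$\big|(\widehat R_k^*)^{1/2}-(R_k^*)^{1/2}\big|\le\zeta_n+3\delta_k+1/n. \tag{C.3}$$
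The term $1/n$ covers the two implementations in [6], by the Lipschitz property and $|D^*(x,v)|\le\min(x,1-x)$. Under Assumption 2, the right side of (C.3) is $o_P(\eta_n^{1/2})$ for each single $k$. Taking $t=\eta_n^{1/2}$ shows that it is at most $4\eta_n^{1/2}$ for all $k$ at once, with probability tending to one. Both statements are uniform over the models.

*Step 4: proof of (i).* Choose $C_\beta$ so that (C.1) gives $R_k^*>64\eta_n$. Since $R_k^*=0$ for $k\in\mathcal N$, the claim follows from (C.3).

*Step 5: proof of (ii).* Let $(W,V_1)$ have law $P_{a,1}$ with $a^{3+2\beta}=\eta_n/6$. Let the other predictors be independent uniform variables. Then $R_1$ has the stated value. By (C.2) and (C.3), $\widehat R_1^*<\rho_\beta\eta_n/5$ with probability tending to one.

Let $\mathcal O=\{(T_i,\Delta_i)\}_{i\le n}$, whose law does not depend on the copula. Let $Q$ be the conditional law, given $\mathcal O$, of a predictor column with copula $P_{1,\theta}$, where $\theta^2=\eta_n/4$. It is a product of densities with values in $[1-\theta,1+\theta]$. If $Q_0$ is the uniform law on $[0,1]^n$, it follows that $\mathrm{KL}(Q\|Q_0)\le n\theta^2=\frac14\log p$.

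Let $\mathcal E$ be the event that the column has $\widehat R^*\ge\rho_\beta\eta_n/5$. By (C.2) and (C.3), $Q(\mathcal E)\to1$ in probability. Whenever $Q(\mathcal E)\ge1/2$, the inequality
$$\mathrm{KL}(Q\|Q_0)\ge Q(\mathcal E)\log\{1/Q_0(\mathcal E)\}-\log2$$
gives $Q_0(\mathcal E)\ge p^{-1/2}/4$. Given $\mathcal O$, the $p-1$ noise columns are independent with law $Q_0$. By Chebyshev's inequality, at least $\sqrt p/8$ of them satisfy $\mathcal E$ with probability tending to one. All of these are ranked above $Z_1$. □
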